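\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Birth and death simulation of determinantal point processes]{Cutoff and Ergodicity for the Birth and Death Simulation of Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A continuous determinantal point process (DPP) with Hermitian kernel $K$, $\|K\|<1$, can be simulated by a spatial birth and death process. This process cannot be in equilibrium while one of its initial points is alive, and we show that it needs almost no further time. If it starts from $m\to\infty$ points, with $\Tr K=O(m)$ and $\|K\|$ bounded away from $1$, it has cutoff at time $\log m$. If moreover the initial points are not strongly clustered, its total variation distance to the DPP at time $\log m+s$ tends to
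$$1-\exp(-e^{-s}).$$
For every translation invariant kernel on $\R^d$ with $\|K\|<1$, we construct the process in infinite volume and prove that it converges exponentially fast to the DPP from every stationary initial law of finite intensity. In contrast, dominated coupling from the past for the same process has a threshold. Its coalescence time is logarithmic in $\Tr K$ for fixed $\|K\|<1/2$, and can be exponential for every value of $\|K\|$ in $(1/2,1)$. This disproves a bound proposed by Decreusefond, Flint and Low.
\end{abstract}

\maketitle

\section{Introduction}

Determinantal point processes were introduced by Macchi \cite{Macchi} to describe fermions, and are now standard models for repulsive point patterns \cite{LMR}. The usual simulation algorithm \cite{HKPV} requires the eigenfunctions of the kernel $K$. When $\|K\|<1$, the process also has a Papangelou intensity \cite{GY}, expressed through $J=K(I-K)^{-1}$. One can then proceed as for a Gibbs process: points are born at the rate given by this intensity, and die at rate one \cite{Preston}.

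Decreusefond, Flint and Low \cite{DFL} combined this birth and death process with the dominated coupling from the past (CFTP) of Kendall and M{\o}ller \cite{KM}, and asked how long it has to run. Write $n=\Tr J$. They observed that one must at least wait for the initial points to die, which takes a time of about $\log n$, and they proposed the upper bound $O(n\log n)$. They also sought to remove the compactness of the window. Their argument needs a dominating process that visits the empty configuration, so it does not apply when $n=\infty$.

The order of magnitude of the mixing time is now known for several related chains. On a finite ground set, modified logarithmic Sobolev inequalities hold for exchange walks \cite{CGM,HS,AJKPV} and for the Glauber dynamics of a DPP \cite[Section~5.4]{CCCYZ}. The dependence on the starting point is removed for exchange walks in \cite{ALOVV}, and a continuous Gibbs sampler is studied in \cite{OGR}. These results do not give a limit profile. In infinite volume, the lattice dynamics is known to be ergodic when the off-diagonal part of $J$ is small \cite{SY,CY}, and the continuous dynamics has been constructed in equilibrium \cite{LO}. The general theory of \cite{GK} requires a summable bound on the influence of one point on another, uniformly over configurations, and this can fail for a DPP (Remark~\ref{rem:nonlocal}). For recent results on pair potentials, see \cite{GJMPPS}.

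In this paper we show that the elementary lower bound of \cite{DFL} is asymptotically the exact mixing time of the birth and death process. Assume that the reference measure is diffuse and that $\|J\|\le\lambda$, where $\lambda\ge1$ is arbitrary. Start from a configuration $\xi$ of $m\ge3$ points. Let $T$ be the time at which the last of them dies, and $d_\xi(t)$ the total variation distance to the DPP at time $t$. Theorem~\ref{thm:main} states that
$$
\sup_{t\ge0}\big|d_\xi(t)-\Pr(T>t)\big|\le C_\lambda\sqrt{1+\frac nm}\;\frac{\log(2B(\xi))}{(\log m)^{1/(2\lambda)}},
$$
where $B(\xi)$ is the norm of the normalized Gram matrix of $\xi$. For a sample of the dominating Poisson process, or of the DPP itself, the right side tends to zero in probability as $n\to\infty$. The limit profile is then the Gumbel law, whatever the kernel. From an arbitrary configuration with $n=O(m)$ we obtain cutoff at $\log m$, with a window of order at most $\log\log m$.

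The same estimates apply in infinite volume. For every translation invariant kernel with $\|K\|<1$, Theorem~\ref{thm:infinite} constructs the dynamics on $\R^d$ and proves exponential convergence from all stationary initial laws of finite intensity. No decay of the kernel and no further smallness is assumed.

The CFTP algorithm does not share this behaviour. Theorem~\ref{thm:cftp} shows that the upper bound proposed in \cite{DFL} holds when $\|K\|\le1/2$, and fails exponentially for suitable kernels of any larger norm. The slowdown is due to the coupling and not to the chain: it is an artificial phase transition in the sense of \cite{HMRX}. We do not construct a fast perfect sampler above the threshold.

The entropy inequality that we start from is a continuous version of the known ones. It cannot give the profile by itself. The initial entropy is infinite, and even after conditioning on the surviving initial points, the resulting bound at time $\log m$ is of order $\log m$. Two further facts close the gap. The densities obey a one-sided Harnack inequality, which makes the entropy decay slightly faster than $e^{-t}$. Also, the entropy created by the death of an initial point is largely cancelled when one does not record which point has just died.

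Section~\ref{sec:pre} contains the notation and the entropy inequality. Section~\ref{sec:sim} describes the simulation and its dissipation of entropy. The mixing and coalescence times are obtained in Section~\ref{sec:run}. Section~\ref{sec:app} treats stationary models, among them the Gaussian, Mat\'ern and Cauchy models.

\section{Preliminaries}\label{sec:pre}

Let $E$ be a locally compact Polish space with a diffuse Radon measure $\nu$. A configuration is a locally finite subset of $E$, and we write $\xi\cup x$ for $\xi\cup\{x\}$. We denote by $\mu[f]$ the integral of $f$ under $\mu$, and by $\KL(\cdot\,|\,\cdot)$ the relative entropy. We set $\Ent_\mu f=\mu[f\log f]-\mu[f]\log\mu[f]$.

\begin{definition}
The DPP with kernel $K$ is the simple point process whose joint intensities with respect to $\nu$ are $\det(K(x_i,x_j))_{i,j\le k}$, $k\ge1$.
\end{definition}

As in \cite{GY,DFL}, the following is assumed throughout.

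\smallskip
\textbf{Hypothesis (H1):} $K$ is a positive self-adjoint operator on $L^2(E,\nu)$, locally of trace class, with $\|K\|<1$.
\smallskip

Put $J=K(I-K)^{-1}$ and $n=\Tr J$. Let $\lambda>0$ be any upper bound for
$$\|J\|=\frac{\|K\|}{1-\|K\|}.$$
We fix a representation $J(x,y)=\langle v_x,v_y\rangle$, where $x\mapsto v_x$ is a measurable map into a separable Hilbert space. The operator $S=\int v_xv_x^*\,d\nu(x)$ has norm $\|J\|$ and trace $n$. Points with $v_x=0$ play no role, and we exclude them from initial configurations.

\begin{definition}
Let $Q_\xi$ be the orthogonal projection onto $\{v_y:y\in\xi\}^\perp$. The birth rate at $x$ in the configuration $\xi$ is
\begin{equation}\label{eq:c}
c(\xi,x)=\|Q_\xi v_x\|^2 .
\end{equation}
\end{definition}

For finite $\xi$ write $J(\xi)=(J(x,y))_{x,y\in\xi}$. If $\det J(\xi)>0$, then \eqref{eq:c} is the usual Papangelou intensity $\det J(\xi\cup x)/\det J(\xi)$.

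\begin{lemma}\label{lem:lip}
The rate $c(\xi,x)$ is nonincreasing in $\xi$ and at most $J(x,x)$. It is the limit of $c(\xi\cap\Lambda,x)$ as $\Lambda\uparrow E$. For finite $\xi,\xi'$,
$$\int_E|c(\xi,x)-c(\xi',x)|\,d\nu(x)\le\lambda\,|\xi\triangle\xi'|.$$
\end{lemma}

\begin{proof}
The first assertions hold because $c(\xi,x)$ is the squared distance from $v_x$ to the span of $\{v_y:y\in\xi\}$. We have $Q_\xi-Q_{\xi\cup y}=uu^*$, where $u$ is zero or a unit vector. Adding $y$ therefore lowers $\int c(\xi,x)\,d\nu(x)$ by $\langle u,Su\rangle\le\lambda$. The triangle inequality gives the last assertion.
\end{proof}

\emph{From here to the end of Section~\ref{sec:run} we assume $n<\infty$, and all configurations are finite.} This includes the restriction of any DPP satisfying (H1) to a compact window.

Let $d\zeta=\sum_{k\ge0}\nu^{\otimes k}/k!$ be the usual measure on finite configurations. For a configuration $\eta$, define the probability measure
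$$
\pi^\eta(d\zeta)=\frac{1}{Z^\eta}\det\big(\langle Q_\eta v_x,Q_\eta v_y\rangle\big)_{x,y\in\zeta}\,d\zeta,
\qquad Z^\eta=\det(I+Q_\eta SQ_\eta)\le e^n .
$$
By the formula for Janossy densities \cite[(2.4)]{GY}, $\pi:=\pi^\emptyset$ is the law of the DPP. Adding $x$ to $\zeta$ multiplies the Gram determinant by $c(\eta\cup\zeta,x)$. Hence, for $F\ge0$,
\begin{equation}\label{eq:gnz}
\int\sum_{x\in\zeta}F(\zeta\setminus x,x)\,\pi^\eta(d\zeta)=\iint F(\zeta,x)\,c(\eta\cup\zeta,x)\,d\nu(x)\,\pi^\eta(d\zeta).
\end{equation}
Passing from $\pi$ to $\pi^\eta$ replaces $v_x$ by $Q_\eta v_x$, which increases neither the norm nor the trace of $S$. The inequalities proved below for $\pi$ therefore apply to each $\pi^\eta$, with $c(\eta\cup\zeta,x)$ in place of $c(\zeta,x)$.

\begin{lemma}\label{lem:g}
The measure $\pi^{\eta\cup y}$ has a density $g^\eta_y$ with respect to $\pi^\eta$. If $Q_\eta v_y=0$, then $g^\eta_y=1$. Otherwise
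\begin{equation}\label{eq:g}
g_y^\eta(\zeta)=\frac{Z^\eta}{Z^{\eta\cup y}}\,\frac{\|Q_{\eta\cup\zeta}v_y\|^2}{\|Q_\eta v_y\|^2},
\qquad\text{and}\qquad \frac{Z^\eta}{Z^{\eta\cup y}}\le1+\lambda .
\end{equation}
In both cases $g^\eta_y$ is nonincreasing in $\zeta$ and at most $1+\lambda$.
\end{lemma}

\begin{proof}
Compute the Gram determinant of $(Q_\eta v_x)_{x\in\zeta\cup y}$ by orthogonalization, once with $y$ first and once with $y$ last. This gives the formula. Let $s_1\ge s_2\ge\cdots$ and $s'_1\ge s'_2\ge\cdots$ be the eigenvalues of $Q_\eta SQ_\eta$ and of $Q_{\eta\cup y}SQ_{\eta\cup y}$. By interlacing, $s_{i+1}\le s_i'$, so $Z^\eta\le(1+s_1)Z^{\eta\cup y}$.
\end{proof}

Put $\varphi(z)=z\log z-z+1$. For Poisson processes the next inequality is due to Wu \cite{Wu}. Its proof below is the entropy factorization of \cite{CGM,HS}, obtained by the entropic independence argument of \cite{AJKPV}. We include it because we need this precise form, in the continuum.

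\begin{proposition}\label{prop:wu}
If $f$ is measurable and lies between two positive constants, then
\begin{equation}\label{eq:wu}
\Ent_\pi f\le\iint f(\zeta)\,\varphi\Big(\frac{f(\zeta\cup x)}{f(\zeta)}\Big)\,c(\zeta,x)\,d\nu(x)\,\pi(d\zeta).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:gnz}, the claim is
\begin{equation}\label{eq:wu2}
\Ent_\pi f\le\int\sum_{x\in\zeta}f(\zeta\setminus x)\,\varphi\Big(\frac{f(\zeta)}{f(\zeta\setminus x)}\Big)\,\pi(d\zeta).
\end{equation}
Suppose first that the vectors $v_x$ lie in $\mathbb{C}^r$, and normalize $\pi[f]=1$. Adjoin to $E$ a set of $r$ atoms of mass one whose vectors form an orthonormal basis. Call the enlarged measure $\hat\nu$, and put $\hat S=\int v_zv_z^*\,d\hat\nu(z)=I+S$. Let $\Pi$ be the law of $(z_1,\dots,z_r)$ with density
$$\frac{|\det(v_{z_1},\dots,v_{z_r})|^2}{r!\,\det\hat S}$$
with respect to $\hat\nu^{\otimes r}$. By the Cauchy--Binet formula, $\zeta=\{z_1,\dots,z_r\}\cap E$ has law $\pi$. Put $F=f(\zeta)$, and let $h_k$ be the relative entropy between the laws of $(z_1,\dots,z_k)$ under $F\Pi$ and under $\Pi$. Thus $h_r=\Ent_\pi f$.

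For a bounded positive function $\gamma$, the Cauchy--Binet formula and the inequality of arithmetic and geometric means give
$$
\Pi\Big[\prod_{i}\gamma(z_i)\Big]=\det\Big(\hat S^{-1}\!\int\gamma\,vv^*d\hat\nu\Big)
\le\Big(\frac1r\Tr\hat S^{-1}\!\int\gamma\,vv^*d\hat\nu\Big)^r=\Pi[\gamma(z_1)]^r .
$$
Take for $\gamma$ the density of the first marginal of $F\Pi$ with respect to that of $\Pi$. The right side is then $1$, and the variational formula for entropy gives $rh_1\le h_r$.

Conditionally on $z_1,\dots,z_k$, the law $\Pi$ has the same form in dimension $r-k$, with projected vectors. The same argument and the chain rule give $(r-k)(h_{k+1}-h_k)\le h_r-h_k$. So $(h_r-h_k)/(r-k)$ is nondecreasing in $k<r$, and by symmetry
$$
h_r\le r(h_r-h_{r-1})=\sum_{i=1}^r\Pi\big[\Ent(F\mid z_j,\ j\ne i)\big].
$$
Now use $\Ent F=\min_{a>0}\E[a\varphi(F/a)]$. In the $i$th term choose $a=f(\zeta\setminus z_i)$, which depends only on the other coordinates. The integrand vanishes when $z_i\notin E$, and \eqref{eq:wu2} follows.

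In general, project the vectors onto an increasing sequence of finite dimensional subspaces with dense union. The Gram determinants and the normalizing constants increase to their limits. The sum in \eqref{eq:wu2} is at most a constant times $|\zeta|$, so dominated convergence applies.
\end{proof}

We call $F$ \emph{$b$-Lipschitz} if $|F(\zeta\cup x)-F(\zeta)|\le b$ for all $\zeta$ and $x$. Herbst's argument gives the following.

\begin{lemma}\label{lem:transport}
If $F$ is bounded and $b$-Lipschitz, then for every probability measure $\mu$ and every $a\in(0,1]$,
$$|\mu[F]-\pi[F]|\le b\,\big(a^{-1}\KL(\mu\,|\,\pi)+an\big).$$
\end{lemma}

\begin{proof}
Take $b=1$. For $|z|\le1$ we have $\varphi(e^z)=\sum_{k\ge2}(k-1)z^k/k!\le z^2$. So \eqref{eq:wu} gives $\Ent_\pi e^{aF}\le a^2n\,\pi[e^{aF}]$. This says that $a^{-1}\log\pi[e^{aF}]$ has derivative at most $n$, whence $\log\pi[e^{a(F-\pi[F])}]\le a^2n$. Apply the variational formula for entropy to $\pm aF$.
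\end{proof}

\section{Simulation}\label{sec:sim}

\subsection{The birth and death process and dominated CFTP}

Let $\mathcal N$ be a Poisson process of \emph{proposals} $(x,s,u,l)$, with intensity
$$\mathbf 1\{u\le J(x,x)\}\,d\nu(x)\,ds\,du\,e^{-l}dl\qquad\text{on }E\times(0,\infty)^3 .$$
The coordinates are a position, a birth time, a mark and a lifetime. Give the points of the initial configuration $\xi$ independent exponential lifetimes of mean one, and let $\eta_t\subseteq\xi$ be those alive at time $t$. The birth and death process is defined by
\begin{equation}\label{eq:sde}
X_t=\eta_t\cup\big\{x:\ (x,s,u,l)\in\mathcal N,\ s\le t<s+l,\ u\le c(X_{s-},x)\big\}.
\end{equation}
It uses on average $n$ evaluations of $c$ per unit of time.

The algorithm of \cite{KM,DFL} runs two processes $L_t\subseteq U_t$ on the same proposals. Initially $L_0=\emptyset$, and $U_0$ is a sample of the \emph{dominating Poisson process}, of intensity $J(x,x)\,d\nu(x)$. A proposal enters $U$ if $u\le c(L_{s-},x)$, and enters $L$ if $u\le c(U_{s-},x)$. Points are removed at the end of their lifetimes. The \emph{coalescence time} is
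$$\tau=\inf\{t\ge0:L_t=U_t\}.$$
CFTP started at time $-t$ returns an exact sample at time $0$ with probability $\Pr(\tau\le t)$.

\subsection{Dissipation of entropy}

Let $P^\eta_t$ be the semigroup of the process in which the points of $\eta$ are frozen and only the other points are recorded. Its generator is
$$
\mathcal A^\eta f(\zeta)=\int c(\eta\cup\zeta,x)\,\nabla_xf(\zeta)\,d\nu(x)+\sum_{x\in\zeta}\big(f(\zeta\setminus x)-f(\zeta)\big),
$$
where $\nabla_xf(\zeta)=f(\zeta\cup x)-f(\zeta)$. This jump process does not explode. By \eqref{eq:gnz} it is reversible for $\pi^\eta$, so a density $f$ evolves into $P_t^\eta f$. For bounded $f$ and $g$,
$$
\mathcal E^\eta(f,g):=-\pi^\eta[g\,\mathcal A^\eta f]=\iint\nabla_xf\,\nabla_xg\;c(\eta\cup\zeta,x)\,d\nu(x)\,\pi^\eta(d\zeta).
$$

For $R\ge1$, let $\mathcal C_R$ be the convex cone of bounded measurable $f\ge0$ such that
$$f(\zeta\cup x)\le Rf(\zeta)\qquad\text{for all $\zeta$ and $x$}.$$
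Bounds on such ratios are a known tool for comparing entropy inequalities, see \cite{BL,TY}. Here the dynamics provides one that does not depend on $n$.

\begin{lemma}\label{lem:cone}
Let $f\in\mathcal C_R$.
\begin{enumerate}
\item[(i)] $P^\eta_tf\in\mathcal C_{Re^{\lambda t}}$ for all $t\ge 0$.
\item[(ii)] If $\inf f>0$, then $\displaystyle\mathcal E^\eta(f,\log f)\ge\Big(1+\frac1{1+\log R}\Big)\Ent_{\pi^\eta}f$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The density of a path is the product of the rates of its jumps, times the exponential of minus the integrated total jump rate. Freezing one more point $x$ increases no jump rate. By Lemma~\ref{lem:lip}, it lowers the total rate by at most $\lambda$. Hence $P_s^{\eta\cup x}g\le e^{\lambda s}P^\eta_sg$ for $g\ge0$. Start from $\zeta\cup x$ and condition on the lifetime of $x$:
\begin{align*}
P^\eta_tf(\zeta\cup x)&=e^{-t}P_t^{\eta\cup x}[f(\cdot\cup x)](\zeta)+\int_0^te^{-s}P_s^{\eta\cup x}P^\eta_{t-s}f(\zeta)\,ds\\
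&\le e^{\lambda t}\big(Re^{-t}+1-e^{-t}\big)P^\eta_tf(\zeta)\le Re^{\lambda t}P^\eta_tf(\zeta).
\end{align*}

(ii) We have $(z-1)\log z=\varphi(z)+\psi(z)$, where $\psi(z)=z-1-\log z$. By Proposition~\ref{prop:wu}, it suffices to show that $\varphi\le(1+\log R)\psi$ on $(0,R]$. Both functions vanish at $1$ together with their derivatives, and $\varphi''\le\psi''$ on $(0,1]$. So $\varphi\le\psi$ there. For $z=e^y$ with $y\ge0$,
$$(1+y)\psi(z)-\varphi(z)=2\big(e^y-1-y-y^2/2\big)\ge0 .\qedhere$$
\end{proof}

Fix an initial configuration $\xi$ with $m$ points. For $\eta\subseteq\xi$ put
$$w_t(\eta)=\Pr(\eta_t=\eta)=e^{-|\eta|t}(1-e^{-t})^{m-|\eta|}.$$
Let $\mu_t^\eta$ be the conditional law of $X_t\setminus\eta_t$ given $\eta_t=\eta$. We condition on the present survivors only, and not on the times at which the other initial points died. The quantity to be controlled is
$$h(t)=\sum_{\eta\subseteq\xi}w_t(\eta)\,\KL(\mu_t^\eta\,|\,\pi^\eta).$$

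\begin{proposition}\label{prop:ode}
The function $h$ is continuous on $[0,\infty)$, and $h(0)\le n$. In the sense of distributions on $(0,\infty)$,
\begin{equation}\label{eq:ode}
h'(t)\le-\Big(1+\frac1{1+\lambda t}\Big)h(t)+\sigma(t),
\end{equation}
where
$$\sigma(t)=\frac1{e^t-1}\sum_{\eta\subseteq\xi}w_t(\eta)\sum_{y\in\xi\setminus\eta}\log\mu_t^\eta[g_y^\eta].$$
In particular,
\begin{equation}\label{eq:crude}
h(t)\le(n+\lambda mt)\,e^{-t}.
\end{equation}
\end{proposition}

\begin{proof}
Put $F_0^\xi=Z^\xi\mathbf 1_{\{\emptyset\}}$, and $F_0^\eta=0$ for $\eta\ne\xi$. Decompose according to the last death of an initial point, and use reversibility and Lemma~\ref{lem:g}. This shows that $w_t(\eta)\mu_t^\eta$ has the following density with respect to $\pi^\eta$:
$$
F_t^\eta=e^{-|\eta|t}P_t^\eta F_0^\eta+\sum_{y\in\xi\setminus\eta}\int_0^te^{-|\eta|(t-s)}P^\eta_{t-s}\big[g_y^\eta F_s^{\eta\cup y}\big]\,ds .
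$$
Let $f_t^\eta=F_t^\eta/w_t(\eta)$ be the density of $\mu^\eta_t$. Since $g^\eta_y$ is nonincreasing, multiplication by it preserves each cone $\mathcal C_R$. Downward induction on $\eta$ and Lemma~\ref{lem:cone}(i) give
\begin{equation}\label{eq:incone}
f_t^\eta\in\mathcal C_{e^{\lambda t}},\qquad f_t^\eta\le Z^\xi(1+\lambda)^{m-|\eta|}.
\end{equation}
By bounded convergence $h$ is continuous, and $h(0)=\log Z^\xi\le n$.

Let $t>0$, put $q=1/(e^t-1)$, and omit the index $t$. Sums over $y$ run over $\xi\setminus\eta$. We have $w(\eta\cup y)=qw(\eta)$ and $\partial_tw(\eta)=-|\eta|w(\eta)+\sum_yw(\eta\cup y)$. The formula for $F^\eta$ therefore gives, pointwise,
\begin{equation}\label{eq:forward}
\partial_tf^\eta=\mathcal A^\eta f^\eta+q\sum_{y}\big(g_y^\eta f^{\eta\cup y}-f^\eta\big).
\end{equation}
Also, for any numbers $\beta(\eta)$,
\begin{equation}\label{eq:w}
\sum_\eta\partial_tw(\eta)\,\beta(\eta)=q\sum_\eta w(\eta)\sum_y\big(\beta(\eta)-\beta(\eta\cup y)\big).
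\end{equation}

For $\varepsilon>0$ put $\beta(\eta)=\Ent_{\pi^\eta}(f^\eta+\varepsilon)$ and $h_\varepsilon=\sum_\eta w(\eta)\beta(\eta)$. Below, $o(1)$ refers to $\varepsilon\to0$ and is locally uniform in $t$. By \eqref{eq:incone}, $h_\varepsilon=h+o(1)$ and $\beta(\eta)=\mu^\eta[\log(f^\eta+\varepsilon)]+o(1)$. The right side of \eqref{eq:forward} is $O(1+|\zeta|)$, so we may differentiate under the integral. As $\pi^\eta[f^\eta]=1$, we get
\begin{multline*}
\partial_t\beta(\eta)=-\mathcal E^\eta\big(f^\eta+\varepsilon,\log(f^\eta+\varepsilon)\big)\\
+q\sum_y\Big(\mu^{\eta\cup y}[\log(f^\eta+\varepsilon)]-\mu^\eta[\log(f^\eta+\varepsilon)]\Big).
\end{multline*}
Average over $\eta$, add \eqref{eq:w}, and apply Lemma~\ref{lem:cone}(ii) to $f^\eta+\varepsilon\in\mathcal C_{e^{\lambda t}}$:
$$
h_\varepsilon'\le-\Big(1+\frac1{1+\lambda t}\Big)h_\varepsilon
+q\sum_\eta w(\eta)\sum_y\mu^{\eta\cup y}\Big[\log\frac{f^\eta+\varepsilon}{f^{\eta\cup y}+\varepsilon}\Big]+o(1).
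$$
By Jensen's inequality, the last expectation is at most
$$\log\big(\pi^{\eta\cup y}[f^\eta]+\varepsilon\big)=\log\big(\mu^\eta[g_y^\eta]+\varepsilon\big).$$
The function $g^\eta_y$ is nonincreasing with mean one, so $g_y^\eta(\emptyset)\ge1$. Hence $\mu^\eta[g^\eta_y]\ge\mu^\eta(\{\emptyset\})\ge e^{-nt}$. Letting $\varepsilon\to0$ proves \eqref{eq:ode}.

Finally, $\log g^\eta_y\le\lambda$ and $\E|\xi\setminus\eta_t|=m(1-e^{-t})$. So $\sigma(t)\le\lambda me^{-t}$ and $(e^th)'\le\lambda m$, which gives \eqref{eq:crude}.
\end{proof}

\section{Running time}\label{sec:run}

\subsection{Time to equilibrium}

Let $d_\xi(t)=\sup_A|\Pr(X_t\in A)-\pi(A)|$ for the process started from $\xi$. Let $T$ be the time at which the last initial point dies, so that
$$\Pr(T>t)=1-(1-e^{-t})^m,\qquad m=|\xi| .$$
With $\hat v_y=v_y/\|v_y\|$, we measure the clustering of a nonempty $\xi$ by
$$
B(\xi)=\Big\|\sum_{y\in\xi}\hat v_y\hat v_y^*\Big\|=\bigg\|\Big(\frac{J(x,y)}{\sqrt{J(x,x)J(y,y)}}\Big)_{x,y\in\xi}\bigg\|\in[1,m].
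$$

\begin{theorem}\label{thm:main}
Assume (H1), with $\nu$ diffuse and $n=\Tr J<\infty$. Let $\lambda\ge\max(1,\|J\|)$. For every configuration $\xi$ with $m$ points and every $t\ge0$,
\begin{equation}\label{eq:main1}
0\le d_\xi(t)-\Pr(T>t)\le\sqrt{\tfrac12(n+\lambda mt)\,e^{-t}} .
\end{equation}
If $m\ge3$, then also
\begin{equation}\label{eq:main2}
\sup_{t\ge0}\big(d_\xi(t)-\Pr(T>t)\big)\le C_\lambda\sqrt{1+\frac nm}\;\frac{\log(2B(\xi))}{(\log m)^{1/(2\lambda)}},
\end{equation}
where $C_\lambda$ depends only on $\lambda$.
\end{theorem}

\begin{proof}
Since $\nu$ is diffuse, $\pi$ does not charge the configurations that meet $\xi$. This gives the lower bound. Put $w=w_t(\emptyset)=\Pr(T\le t)$. The law of $X_t$ is $w\mu_t^\emptyset$ plus a measure of mass $1-w$. By Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
d_\xi(t)-\Pr(T>t)\le w\sqrt{\tfrac12\KL(\mu_t^\emptyset\,|\,\pi)}\le\sqrt{\tfrac12\,w\,h(t)} .
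\end{equation}
Together with \eqref{eq:crude}, this proves \eqref{eq:main1}.

For \eqref{eq:main2} we need a better bound on $\sigma$. Write $B=B(\xi)$, $b=2(1+\lambda)B$ and $N=n+m$. Given $\eta$, call $y\in\xi\setminus\eta$ \emph{good} if $\|Q_\eta\hat v_y\|^2\ge1/2$. The projection $I-Q_\eta$ has rank at most $|\eta|$, so
$$\sum_{y\in\xi}\|(I-Q_\eta)\hat v_y\|^2\le B|\eta|.$$
At most $2B|\eta|$ points are therefore not good. They contribute at most $2\lambda B|\eta|\le b|\eta|$ to $\sum_y\log\mu_t^\eta[g_y^\eta]$.

For good $y$, formula \eqref{eq:g} reads $g_y^\eta(\zeta)=\gamma_y\|Q_{\eta\cup\zeta}\hat v_y\|^2$ with $0<\gamma_y\le2(1+\lambda)$. Adding a point to $\zeta$ subtracts from $Q_{\eta\cup\zeta}$ an operator $uu^*$ with $\|u\|\le1$, and $\sum_y|\langle u,\hat v_y\rangle|^2\le B$. Thus the whole sum $F=\sum_{y\text{ good}}g^\eta_y$ is $b$-Lipschitz. Use $\log z\le z-1$, then $\pi^\eta[g_y^\eta]=1$, then Lemma~\ref{lem:transport} with $a=e^{-t/2}$:
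$$
\sum_{y\text{ good}}\log\mu_t^\eta[g_y^\eta]\le\mu_t^\eta[F]-\pi^\eta[F]\le b\big(e^{t/2}\KL(\mu_t^\eta\,|\,\pi^\eta)+ne^{-t/2}\big).
$$
Average over $\eta$, recalling that $\E|\eta_t|=me^{-t}$. By \eqref{eq:crude}, $e^th(t)\le N(1+\lambda t)$. For $t\ge1$ we have $e^t/(e^t-1)\le2$, and we obtain
\begin{equation}\label{eq:sigma}
e^t\sigma(t)\le2b\big(e^{t/2}h(t)+ne^{-t/2}+me^{-t}\big)\le4bN(1+\lambda t)\,e^{-t/2}.
\end{equation}

Put $\omega(t)=e^t(1+\lambda t)^{1/\lambda}$, so that \eqref{eq:ode} reads $(\omega h)'\le\omega\sigma$. Put $t_0=4\log b>1$. Since $\lambda\ge1$, \eqref{eq:crude} gives $\omega h\le N(1+\lambda t_0)^2$ on $[0,t_0]$. For $t\ge t_0$, \eqref{eq:sigma} gives
$$(\omega h)'(t)\le4N(1+\lambda t)^2e^{-t/4},$$
which is integrable. Hence, with constants that may change from line to line,
\begin{equation}\label{eq:sharp}
h(t)\le C_\lambda N\log^2(2B)\;e^{-t}(1+\lambda t)^{-1/\lambda}\qquad\text{for all }t\ge0 .
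\end{equation}

Finally, let $z=me^{-t}$. Then $w\le e^{-z}$, and
$$w\,h(t)\le C_\lambda\frac Nm\log^2(2B)\;ze^{-z}(1+\lambda t)^{-1/\lambda}.$$
If $t\ge\frac12\log m$, use $ze^{-z}\le1$. Otherwise $z\ge\sqrt m$, and $ze^{-z}\le1/z\le m^{-1/2}$. In both cases $ze^{-z}(1+\lambda t)^{-1/\lambda}\le C_\lambda(\log m)^{-1/\lambda}$, and \eqref{eq:pinsker} gives \eqref{eq:main2}.
\end{proof}

\begin{corollary}\label{cor:gumbel}
Consider a sequence of kernels as in Theorem~\ref{thm:main}, possibly on different spaces, with $\|K\|$ bounded away from $1$.
\begin{enumerate}
\item[(i)] If $m=|\xi|\to\infty$ and $n=O(m)$, then for each $\varepsilon\in(0,1)$ the first time at which $d_\xi(t)\le\varepsilon$ lies between $\log m-O(1)$ and $\log m+\log\log m+O(1)$.
\item[(ii)] If in addition $B(\xi)\le(\log m)^{O(1)}$, then for each $s\in\R$,
\begin{equation}\label{eq:gumbel}
d_\xi(\log m+s)\longrightarrow1-\exp(-e^{-s}).
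\end{equation}
\item[(iii)] If $n\to\infty$ and $\xi$ is a sample of the dominating Poisson process or of the DPP, then \eqref{eq:gumbel} holds in probability.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow from \eqref{eq:main1} and \eqref{eq:main2}. In (iii), the mean of $m$ is $n$ or $\Tr K\in[n/(1+\lambda),n]$, and its variance is at most its mean. So it suffices to show that $B(\xi)\le2\log n$ with probability tending to one. The function $B$ is nondecreasing, and the DPP is stochastically dominated by the Poisson process \cite[Corollary~3.4]{GY}. We may therefore assume that $\xi$ is Poisson.

Given $m$, the operators $\hat v_y\hat v_y^*$ are independent with mean $S/n$. Let $Y_1,\dots,Y_m$ be their compressions to a finite dimensional subspace. For independent Hermitian matrices, \cite[Lemma~3.4]{Tropp} states that
$$\E\Tr\exp\Big(\sum_iY_i\Big)\le\Tr\exp\Big(\sum_i\log\E e^{Y_i}\Big).$$
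As $0\le Y_i\le I$, we have $\log\E e^{Y_i}\le(e-1)\E Y_i$. Subtract the dimension from both sides, and let the subspace increase. For $m\le2n$ we get
$$\E\big[e^{B(\xi)}-1\bigm|m\big]\le\Tr(e^{4S}-I)\le4e^{4\lambda}n .$$
Markov's inequality completes the proof.
\end{proof}

\subsection{Time to coalescence}

We now compare this with the time required by CFTP. Note that $\|J\|=1$ corresponds to $\|K\|=1/2$.

\begin{theorem}\label{thm:cftp}
Assume (H1) and $0<n<\infty$, and let $\lambda=\|J\|$.
\begin{enumerate}
\item[(i)] If $\|K\|<1/2$, then $\Pr(\tau>t)\le ne^{-(1-\lambda)t}$.
\item[(ii)] If $\|K\|\le1/2$, then $\E[\tau]\le2n+3$.
\item[(iii)] Let $\kappa\in(1/2,1)$. On $[0,1]^d$ with Lebesgue measure, let
$$K(x,y)=\kappa\sum_{k\in\Gamma}e^{2\pi ik\cdot(x-y)},$$
where $\Gamma\subset\mathbb Z^d$ has $r$ elements. Thus $\|K\|=\kappa$ and $n=\lambda r$. There is $\gamma=\gamma(\kappa)>0$ such that $\Pr(\tau\le e^{\gamma n})\le e^{-\gamma n}$ for all large $r$.
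\end{enumerate}
\end{theorem}

\begin{proof}
Let $G_t=|U_t\setminus L_t|$, so that $G_0$ is Poisson with mean $n$. This process decreases by one at rate $G_t$. By Lemma~\ref{lem:lip}, it increases by one at rate
$$\int\big(c(L_t,x)-c(U_t,x)\big)\,d\nu(x)\le\min(\lambda G_t,n).$$
Hence $\E G_t\le ne^{-(1-\lambda)t}$, which gives (i).

For (ii), let $M=\lceil2n\rceil$. Put $a_j=2/j$ for $j\ge M$, and $a_j=a_{j+1}+1/j$ for $1\le j<M$. Then $\min(j,n)a_{j+1}-ja_j\le-1$ for all $j\ge1$. With $V(j)=a_1+\dots+a_j$, the process $V(G_{t\wedge\tau})+t\wedge\tau$ is therefore a nonnegative supermartingale. We have $V(M)=M+1$, so $V(j)\le M+1+2j/M$. Thus $\E[\tau]\le\E V(G_0)\le M+2\le2n+3$.

In (iii) we have $\lambda>1$, $v_x\in\mathbb C^r$ and $S=\lambda I$. A nonzero trigonometric polynomial vanishes only on a null set. So almost surely the vectors of any $r$ distinct initial or proposed points are linearly independent. For all configurations $\zeta$ that occur,
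$$\int c(\zeta,x)\,dx=\lambda\Tr Q_\zeta=\lambda(r-|\zeta|)_+ .$$
Consequently $G_t$ increases at rate $\lambda\min(G_t,r-|L_t|)$. Also, $|L_t|$ increases at rate at most $\lambda(r-|L_t|)$ and decreases at rate $|L_t|$. Comparison with $r$ independent two-state chains shows that $|L_t|$ is stochastically dominated by a binomial variable with parameters $r$ and $\lambda/(1+\lambda)=\kappa$. With $a=(1-\kappa)/2$, Hoeffding's inequality gives
$$\Pr(r-|L_t|<ar)\le e^{-2a^2r}.$$

Now put $M=\lfloor ar\rfloor$ and $V(j)=\lambda^{-\min(j,M)}$. Suppose that $r-|L_t|\ge ar$. If $G_t<M$, then $G_t$ increases at rate exactly $\lambda G_t$, so $V(G_t)$ has zero drift. The drift is also zero if $G_t>M$, and it is at most $M\lambda^{1-M}$ if $G_t=M$. When $r-|L_t|<ar$, the drift is at most $M$. Since $0$ is absorbing, $V(0)=1$ and $\E\lambda^{-G_0}=e^{-(\lambda-1)r}$, Dynkin's formula gives
$$
\Pr(\tau\le t)\le\E V(G_t)\le\lambda^{-M}+e^{-(\lambda-1)r}+tM\big(\lambda^{1-M}+e^{-2a^2r}\big).
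$$
This proves (iii).
\end{proof}

\begin{remark}
In \cite{DFL} the rate is set to zero when $\det J(\zeta)=0$. In example (iii) this almost surely agrees with \eqref{eq:c}, so the example disproves the bound $O(n\log n)$ stated there. That bound was derived from a limit theorem for an $M/M/\infty$ queue with a fixed arrival rate, whereas the arrival rate of $G_t$ can be of order $n$. In the same example, the chain started from the dominating Poisson sample has cutoff at time $\log n$, by Corollary~\ref{cor:gumbel}.
\end{remark}

\section{Application to stationary models}\label{sec:app}

Let $E=\R^d$ with Lebesgue measure, and write $|\Lambda|$ for the volume of a set. Consider a nonzero kernel
\begin{equation}\label{eq:stat}
K(x,y)=\int_{\R^d}\hat K(k)\,e^{2\pi ik\cdot(x-y)}dk,\qquad \hat K\in L^1,\quad\hat K\ge0,\quad\|\hat K\|_\infty<1 .
\end{equation}
Then $J$ is the continuous kernel of the same form with $\hat K/(1-\hat K)$ in place of $\hat K$. Put $H=J(0,0)$ and $\lambda=\|J\|$. The rate \eqref{eq:c} is defined for infinite configurations and is translation invariant. Now $n=\infty$, so \eqref{eq:sde} can no longer be solved one proposal at a time.

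\begin{remark}\label{rem:nonlocal}
The influence of a point need not decay with distance. Take $d=1$ and $\hat K=\kappa\mathbf 1_{[-1/2,1/2]}$, with any $\kappa\in(0,1)$. The vectors $v_j$, $j\in\mathbb Z$, form an orthogonal basis. For $\xi=\mathbb Z\setminus\{0\}$ we have $c(\xi,0)=H$, but $c(\xi\cup y,0)=0$ for every $y\notin\mathbb Z$.
\end{remark}

Let $X_0$ be a stationary point process, independent of $\mathcal N$. A \emph{selection} is a measurable rule that accepts or rejects each proposal, as a function of $\mathcal N$ and of $X_0$ with its lifetimes. We require it to commute with translations of $\R^d$. We also require the decision on a proposal not to depend on proposals with later birth times. A selection defines a process $Y_t$, made of $\eta_t$ and of the accepted proposals alive at time $t$. A \emph{covariant solution} is a selection that almost surely accepts exactly the proposals with $u\le c(Y_{s-},x)$, so that \eqref{eq:sde} holds.

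\begin{theorem}\label{thm:infinite}
Let $K$ be as in \eqref{eq:stat}, and let $X$ be the DPP with kernel $K$.
\begin{enumerate}
\item[(i)] For every stationary $X_0$ there is an almost surely unique covariant solution $(X_t)_{t\ge0}$.
\item[(ii)] If $X_0$ has finite intensity $\rho_0$, then for every bounded Borel set $W$ and every event $A$ determined by the configuration in $W$,
$$
|\Pr(X_t\in A)-\Pr(X\in A)|\le|W|\,\big(3H+\rho_0(1+\lambda+\lambda t)\big)\,e^{-t/2}.
$$
\item[(iii)] The law of $X$ is preserved by the dynamics, and it is the only stationary law with this property.
\end{enumerate}
\end{theorem}

\begin{proof}
Throughout, $\Lambda$ is a cube increasing to $\R^d$.

\emph{Step 1: a Lipschitz bound on average.} For a stationary point process $\xi$, put
$$\varepsilon_\Lambda(\xi)=\frac1{|\Lambda|}\E\int_\Lambda\big(c(\xi\cap\Lambda,x)-c(\xi,x)\big)\,dx\in[0,H].$$
If $x$ is at distance more than $R$ from $\Lambda^c$, the integrand has mean at most $\E[c(\xi\cap\{\|y\|\le R\},0)-c(\xi,0)]$. By Lemma~\ref{lem:lip}, this tends to zero as $R\to\infty$. So $\varepsilon_\Lambda(\xi)\to0$. Let $\xi,\xi'$ be jointly stationary. Apply Lemma~\ref{lem:lip} to $\xi\cap\Lambda$ and $\xi'\cap\Lambda$, take expectations, divide by $|\Lambda|$ and pass to the limit:
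\begin{equation}\label{eq:avlip}
\E|c(\xi,0)-c(\xi',0)|\le\lambda\;\E\big|(\xi\triangle\xi')\cap[0,1]^d\big| .
\end{equation}

\emph{Step 2: existence and uniqueness.} We use Picard iteration on the stochastic equation, in the spirit of \cite{GK}, with \eqref{eq:avlip} replacing a uniform bound on influences. For a selection $Y$, let $\Phi Y$ accept the proposals with $u\le c(Y_{s-},x)$. Let $\delta_t(Y,Y')\le Ht$ be the mean number, per unit volume, of proposals born by time $t$ on which $Y$ and $Y'$ disagree. The compensation formula for $\mathcal N$ and \eqref{eq:avlip} give
\begin{equation}\label{eq:picard}
\delta_t(\Phi Y,\Phi Y')=\int_0^t\E|c(Y_{s-},0)-c(Y'_{s-},0)|\,ds\le\lambda\int_0^t\delta_s(Y,Y')\,ds .
\end{equation}
Gronwall's lemma gives uniqueness. Moreover $\delta_t(\Phi^kY,\Phi^{k+1}Y)\le Ht(\lambda t)^k/k!$. By the Borel--Cantelli lemma, the decision on each proposal is eventually constant in $k$. The limit is a selection, it is also the limit for each $\delta_t$, and by \eqref{eq:picard} it is a fixed point of $\Phi$. This proves (i).

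\emph{Step 3: approximation of the dynamics.} Let $X^\Lambda$ solve \eqref{eq:sde} using only the initial points and the proposals in $\Lambda$. This is the process of Section~\ref{sec:sim} for the compression $J_{\Lambda\Lambda}$ of $J$ to $L^2(\Lambda)$, which has trace $H|\Lambda|$ and norm at most $\lambda$. Call its equilibrium law $\pi_\Lambda$. Let $\Delta_t$ be the mean number of proposals in $\Lambda$, born by time $t$, on which $X^\Lambda$ and the covariant solution disagree. By Lemma~\ref{lem:lip},
$$\Delta_t\le\int_0^t\big(\lambda\Delta_s+|\Lambda|\,\varepsilon_\Lambda(X_s)\big)\,ds .$$
Gronwall's lemma and bounded convergence give, for fixed $t$,
\begin{equation}\label{eq:approx}
\E\big|X^\Lambda_t\triangle(X_t\cap\Lambda)\big|\le\Delta_t=o(|\Lambda|).
\end{equation}

\emph{Step 4: approximation of the equilibrium.} The law $\mu_\Lambda$ of $X\cap\Lambda$ has density $\det\tilde J(\zeta)/\det(I+\tilde J)$, where $\tilde J=K_{\Lambda\Lambda}(I-K_{\Lambda\Lambda})^{-1}$. Since $I-K=(I+J)^{-1}$, the Schur complement formula gives
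$$J_{\Lambda\Lambda}-\tilde J=J_{\Lambda\Lambda^c}(I+J_{\Lambda^c\Lambda^c})^{-1}J_{\Lambda^c\Lambda}\ge0 .$$
Hence $\det\tilde J(\zeta)\le\det J(\zeta)$, and
\begin{equation}\label{eq:klbox}
\begin{split}
\KL(\mu_\Lambda\,|\,\pi_\Lambda)&\le\log\frac{\det(I+J_{\Lambda\Lambda})}{\det(I+\tilde J)}\le\Tr(J_{\Lambda\Lambda}-\tilde J)\\
&\le\int_\Lambda\int_{\Lambda^c}|J(x,y)|^2\,dy\,dx=o(|\Lambda|).
\end{split}
\end{equation}
The last step holds because $\int|J(0,y)|^2dy\le\lambda H<\infty$.

\emph{Step 5: convergence.} We may assume $|W|>0$. Define
$$F(\zeta)=\frac1{|W|}\int_{\{z:\,z+W\subseteq\Lambda\}}\mathbf 1_A(\zeta-z)\,dz .$$
Adding a point $x$ changes the integrand only for $z\in x-W$, so $F$ is $1$-Lipschitz. Stationarity and \eqref{eq:approx} give
\begin{equation}\label{eq:lim1}
\E F(X_t^\Lambda)/|\Lambda|\longrightarrow\Pr(X_t\in A)/|W| .
\end{equation}
By Lemma~\ref{lem:transport} with $a$ arbitrarily small, any law with relative entropy $o(|\Lambda|)$ with respect to $\pi_\Lambda$ gives $F$ the mean $\pi_\Lambda[F]+o(|\Lambda|)$. So \eqref{eq:klbox} gives
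\begin{equation}\label{eq:lim2}
\pi_\Lambda[F]/|\Lambda|\longrightarrow\Pr(X\in A)/|W| .
\end{equation}

Condition on $\xi=X_0\cap\Lambda$, and use the notation of Section~\ref{sec:sim}, with $m=|\xi|$ and $n=H|\Lambda|$. Removing $\eta_t$ changes the mean of $F$ by at most $me^{-t}$. Then compare $\mu_t^\eta$ with $\pi^\eta$, and $\pi^\eta$ with $\pi_\Lambda$, by Lemma~\ref{lem:transport} with $a=e^{-t/2}$. Lemma~\ref{lem:g} gives $\KL(\pi^\eta\,|\,\pi_\Lambda)\le\lambda|\eta|$. With \eqref{eq:crude}, we obtain
\begin{align*}
\big|\E[F(X_t^\Lambda)\mid\xi]-\pi_\Lambda[F]\big|&\le me^{-t}+e^{t/2}\big(h(t)+\lambda me^{-t}\big)+2ne^{-t/2}\\
&\le\big(3n+m(1+\lambda+\lambda t)\big)e^{-t/2}.
\end{align*}
Average over $\xi$, divide by $|\Lambda|$, and use \eqref{eq:lim1} and \eqref{eq:lim2}. This proves (ii).

\emph{Step 6: invariant laws.} Suppose that $X_0$ has the law of $X$. Relative entropy with respect to $\pi_\Lambda$ does not increase along $X^\Lambda$, so by \eqref{eq:klbox} it is $o(|\Lambda|)$ at time $t$. The limits in \eqref{eq:lim1} and \eqref{eq:lim2} then coincide, and $X_t$ has the law of $X$.

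Conversely, suppose that $X_0$ is stationary and that its law is preserved. For a cube $W$ and all $k$ and $t$,
$$\E\min(|X_0\cap W|,k)=\E\min(|X_t\cap W|,k)\le k\Pr(\eta_t\cap W\ne\emptyset)+H|W| .$$
Letting $t\to\infty$ and then $k\to\infty$ shows that $X_0$ has intensity at most $H$. By (ii), it has the law of $X$.
\end{proof}

We end with the three planar models of intensity $\rho$ and scale $\alpha$ considered in \cite{LMR,DFL}. Writing $\theta$ for the shape parameter, their norms are:
\begin{enumerate}
\item Gaussian model: $\|K\|=\pi\rho\alpha^2$;
\item Mat\'ern model: $\|K\|=4\pi\theta\rho\alpha^2$;
\item Cauchy model: $\|K\|=\pi\rho\alpha^2/\theta$.
\end{enumerate}
In each case $\|K\|=(\alpha/\alpha_{\max})^2$, where $\alpha_{\max}$ is the largest scale for which the model exists. For every $\alpha<\alpha_{\max}$, Theorem~\ref{thm:infinite} applies in the whole plane, and Corollary~\ref{cor:gumbel} applies to the restrictions to growing windows. The boundary case $\alpha=\alpha_{\max}$ is not covered.

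Theorem~\ref{thm:cftp} gives logarithmic coalescence when $\alpha<\alpha_{\max}/\sqrt2$. The experiments in \cite{DFL} have $\|K\|\approx1/4$, which accounts for the short coalescence times observed there. Whether CFTP slows down for these three particular models at larger $\alpha$ remains open.

\begin{thebibliography}{99}

\bibitem{AJKPV}
N.~Anari, V.~Jain, F.~Koehler, H.~T. Pham, and T.-D. Vuong, \emph{Entropic independence: optimal mixing of down-up random walks}, Proceedings of STOC, 2022.

\bibitem{ALOVV}
N.~Anari, K.~Liu, S.~Oveis Gharan, C.~Vinzant, and T.-D. Vuong, \emph{Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests}, Proceedings of STOC, 2021.

\bibitem{BL}
S.~G. Bobkov and M.~Ledoux, \emph{On modified logarithmic Sobolev inequalities for Bernoulli and Poisson measures}, J. Funct. Anal. \textbf{156} (1998), 347--365.

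\bibitem{CY}
M.~Chae and H.~J. Yoo, \emph{Glauber and Kawasaki dynamics for determinantal point processes in discrete spaces}, arXiv:1001.1589.

\bibitem{CCCYZ}
X.~Chen, Z.~Chen, Z.~Chen, Y.~Yin, and X.~Zhang, \emph{Rapid mixing on random regular graphs beyond uniqueness}, arXiv:2504.03406.

\bibitem{CGM}
M.~Cryan, H.~Guo, and G.~Mousa, \emph{Modified log-Sobolev inequalities for strongly log-concave distributions}, Ann. Probab. \textbf{49} (2021), 506--525.

\bibitem{DFL}
L.~Decreusefond, I.~Flint, and K.~C. Low, \emph{Perfect simulation of determinantal point processes}, arXiv:1311.1027.

\bibitem{GK}
N.~L. Garcia and T.~G. Kurtz, \emph{Spatial birth and death processes as solutions of stochastic equations}, ALEA \textbf{1} (2006), 281--303.

\bibitem{GY}
H.-O. Georgii and H.~J. Yoo, \emph{Conditional intensity and Gibbsianness of determinantal point processes}, J. Stat. Phys. \textbf{118} (2005), 55--84.

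\bibitem{GJMPPS}
A.~G\"obel, M.~Jenssen, M.~Michelen, M.~Pappik, W.~Perkins, and L.~Schiller, \emph{Uniqueness, analyticity and mixing for Gibbs point processes via spectral gaps}, arXiv:2606.28009.

\bibitem{HS}
J.~Hermon and J.~Salez, \emph{Modified log-Sobolev inequalities for strong-Rayleigh measures}, Ann. Appl. Probab. \textbf{33} (2023), 1501--1514.

\bibitem{HKPV}
J.~B. Hough, M.~Krishnapur, Y.~Peres, and B.~Vir\'ag, \emph{Determinantal processes and independence}, Probab. Surv. \textbf{3} (2006), 206--229.

\bibitem{HMRX}
M.~L. Huber, E.~McCall, D.~Rozenfeld, and J.~Xu, \emph{Bounds on the artificial phase transition for perfect simulation of repulsive point processes}, arXiv:1010.3055.

\bibitem{KM}
W.~S. Kendall and J.~M{\o}ller, \emph{Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes}, Adv. Appl. Probab. \textbf{32} (2000), 844--865.

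\bibitem{LMR}
F.~Lavancier, J.~M{\o}ller, and E.~Rubak, \emph{Determinantal point process models and statistical inference}, J. R. Stat. Soc. Ser. B \textbf{77} (2015), 853--877.

\bibitem{LO}
E.~Lytvynov and N.~Ohlerich, \emph{A note on equilibrium Glauber and Kawasaki dynamics for fermion point processes}, arXiv:math/0702338.

\bibitem{Macchi}
O.~Macchi, \emph{The coincidence approach to stochastic point processes}, Adv. Appl. Probab. \textbf{7} (1975), 83--122.

\bibitem{OGR}
S.~Oveis Gharan and A.~Rezaei, \emph{A polynomial time MCMC method for sampling from continuous DPPs}, arXiv:1810.08867.

\bibitem{Preston}
C.~Preston, \emph{Spatial birth-and-death processes}, Bull. Inst. Internat. Statist. \textbf{46} (1975), 371--391.

\bibitem{SY}
T.~Shirai and H.~J. Yoo, \emph{Glauber dynamics for fermion point processes}, Nagoya Math. J. \textbf{168} (2002), 139--166.

\bibitem{TY}
K.~Tikhomirov and P.~Youssef, \emph{Regularized modified log-Sobolev inequalities and comparison of Markov chains}, Ann. Probab. \textbf{52} (2024).

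\bibitem{Tropp}
J.~A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. \textbf{12} (2012), 389--434.

\bibitem{Wu}
L.~Wu, \emph{A new modified logarithmic Sobolev inequality for Poisson point processes and several applications}, Probab. Theory Related Fields \textbf{118} (2000), 427--438.

\end{thebibliography}
\end{document}
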